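# On the Independence of Base Models under Randomized Smoothing and Beyond

Claude

*Autonomous unpublished manuscript*

## Abstract

Yang et al. (2022) explain the certified robustness of smoothed ensembles in two ways: the base models have diverse gradients, and the base models respond independently to the smoothing noise. Since all base models receive the same noise vector, it is not clear when the second condition can hold. In this work, we characterize it. We first prove that if two measurable classifiers make uncorrelated errors under Gaussian noise on a set of inputs of positive volume, then *every* minimal adversarial perturbation of one is orthogonal to *every* minimal adversarial perturbation of the other. We then show that almost everywhere continuous base models are independent on such a set *if and only if* they read mutually orthogonal subspaces of the input. No differentiability, convexity or particular architecture is assumed, and one noise level suffices. We also prove a lower bound on the dependence forced by non-orthogonal decision boundaries, whose exponent is optimal up to a constant factor in each fixed dimension. As consequences, pairwise independence implies mutual independence, at most $d$ nonconstant base models can be independent in dimension $d$, and independence under random noise yields worst-case robustness guarantees.

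## 1 Introduction

Randomized smoothing certifies a classifier by measuring how often its prediction survives Gaussian noise (Cohen et al., 2019). Ensembles are natural models to smooth, because aggregation suppresses errors that the base models do not share (Hansen & Salamon, 1990; Horváth et al., 2022).

Yang et al. (2022) study this effect from two sides. Their geometric analysis shows that diverse gradients enlarge the robust radius of an ensemble. Their statistical analysis compares the Weighted Ensemble (WE) with the Max-Margin Ensemble, assuming that the true-class confidences $f_j(x_0+\varepsilon)_{y_0}$ are independent and identically distributed. They note that this is an idealization. Indeed, these confidences are deterministic functions of a single noise vector $\varepsilon$. We therefore ask: *Which base models can respond independently to the same Gaussian noise? Is this statistical diversity any different from gradient diversity?*

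One construction is evident: give each base model its own subspace of the input, and make the subspaces orthogonal. At a single input there are many others. For instance, the length and the direction of $x+\varepsilon$ are independent at $x=0$. We prove that, for almost everywhere continuous models, every other construction fails at almost every input.

**Technical Contributions.**

- For arbitrary measurable classifiers, we prove that uncorrelated errors on a set of positive volume force orthogonal adversarial directions throughout the input space (Theorem 1).
- For almost everywhere continuous base models, we give *sufficient and necessary* conditions for independence. One is a splitting into orthogonal subspaces. Another is orthogonality of the smoothed gradients across all pairs of inputs (Theorem 2).
- We determine, up to a constant factor in the exponent, how close to independent two models with non-orthogonal decision boundaries can be (Theorem 3).
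- We derive the robustness that independence guarantees for an ensemble, and the robustness it costs the base models (Section 3).

**Related work.** Gradient diversity has been promoted by regularizers that compare gradients at the same input (Kariyappa & Qureshi, 2019; Yang et al., 2022). Yang et al. (2021) bound adversarial transferability through gradient similarity and smoothness. Horváth et al. (2022) model the covariance between base models under smoothing noise and measure it to be large. These works do not characterize when independence holds.

In probability, the closest results concern a Gaussian vector with *one* fixed mean. Independence forces a splitting into orthogonal subspaces for quadratic forms (Craig, 1943) and for multiple Wiener integrals (Üstünel & Zakai, 1989). Kagan, Linnik & Rao (1973) asked whether it does so for all polynomials. Positive results assume convexity or quasi-convexity together with side conditions (Bhandari & DasGupta, 1994; Hargé, 2005; Hong & Hu, 2020), or a sum-of-squares structure (Malicet et al., 2015). Our hypothesis involves a set of means, so we do not address that question. In exchange we need no algebraic or convex structure, and one bit of output per model is enough. Data thinning (Dharamshi et al., 2023) also concerns independence for every mean, but it allows external randomness and requires the pieces to reconstruct the observation.

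Our proofs adapt three classical ideas: the Gaussian-transform proof of the microlocal Holmgren theorem (Sjöstrand, 1982; see also Hörmander, 1983, §8.5), the Phragmén–Lindelöf argument behind Hardy's uncertainty principle (Hardy, 1933), and Bony's invariance theorem (Bony, 1969).

## 2 Characterizing Independent Base Models

In this section, we state the conditions for exact and approximate independence and discuss the role of each assumption. All proofs are in Appendix B.

### 2.1 Preliminaries

**Notations.** A base model has a confidence function $f:\mathbb R^d\to\Delta^C$ and a prediction $F(x)=\arg\max_c f(x)_c$, with a fixed tie-breaking rule. A *confidence margin* is a difference of two coordinates of $f$. The model is *$\beta$-smooth* if each coordinate of $f$ has a $\beta$-Lipschitz gradient. A classifier is *$r$-robust* at $x$ if it is constant on the open Euclidean ball $\mathbb B(x,r)$. "Volume", "null" and "almost every" refer to Lebesgue measure.

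**Randomized Smoothing.** Throughout, $\varepsilon\sim\mathcal N(0,\sigma^2I_d)$. The smoothed confidence is $g_F(x)_c=\Pr(F(x+\varepsilon)=c)$, and the smoothed classifier is $G_F(x)=\arg\max_c g_F(x)_c$. For measurable $A,B\subseteq\mathbb R^d$, we write
$$p_A(x)=\Pr(x+\varepsilon\in A),\qquad \Gamma_{A,B}(x)=p_{A\cap B}(x)-p_A(x)p_B(x).$$
If $A=\{F_1\ne y_0\}$ and $B=\{F_2\neq y_0\}$, then $\Gamma_{A,B}(x)$ is the covariance of the two models' errors at input $x$.

**Definition 1 (Adversarial Direction).** Let $A^*$ be the closed set of points all of whose neighborhoods meet $A$ in positive volume. If $x\notin A^*$ and $a$ is a point of $A^*$ nearest to $x$, we call $(a-x)/\|a-x\|$ an *adversarial direction* of $A$.

For $A=\{F\ne y_0\}$, this is the direction of a minimal adversarial perturbation of $x$, with null sets of adversarial examples ignored.

### 2.2 Independence Conditions for General Base Models

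Our first result makes no regularity assumption. The case $\kappa=0$ is that of uncorrelated errors.

**Theorem 1 (Orthogonality of Adversarial Directions).** *Let $A,B\subseteq\mathbb R^d$ be measurable, and fix $\sigma>0$ and $\kappa\in(-1,1)$. Suppose that*
$$\Gamma_{A,B}=\kappa\sqrt{p_A(1-p_A)\,p_B(1-p_B)}\tag{1}$$
*on a set of inputs of positive volume. Then every adversarial direction of $A$ is orthogonal to every adversarial direction of $B$.*

The two directions may come from different inputs, both far from the set where (1) holds.

The proof extends $p_A$ and $p_B$ to complex inputs $z$. Any smoothed probability grows at most like $e^{\|\operatorname{Im}z\|^2/2}$, and (1) forces the *product* $p_Ap_B$ to obey the same bound. Along an adversarial direction of $A$, the factor $p_A$ already uses almost all of this growth. We show that $p_B$ then cannot do the same along any non-orthogonal direction.

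To obtain a characterization, let $S_j$ denote any output of the $j$th base model, such as its confidence vector, its true-class confidence, its one-hot prediction, or its error indicator. We only require $S_j$ to be continuous at almost every point. This holds for every continuous confidence function. It also holds for the predictions of ReLU networks and of networks with analytic activations, whose decision boundaries are null sets.

**Theorem 2 (Sufficient and Necessary Conditions for Independence).** *Let $S_1,\dots,S_N:\mathbb R^d\to\mathbb R^n$ be continuous at almost every point, and fix $\sigma>0$. The following are equivalent.*

- *(a) For each pair $j\ne k$, the outputs $S_j(x+\varepsilon)$ and $S_k(x+\varepsilon)$ are independent for all $x$ in some set of positive volume.*
- *(b) There are mutually orthogonal subspaces $V_1,\dots,V_N$, with orthogonal projections $\Pi_j$, and measurable maps $\tilde S_j$ such that $S_j=\tilde S_j\circ\Pi_j$ almost everywhere.*
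- *(c) The outputs $S_1(x+\varepsilon),\dots,S_N(x+\varepsilon)$ are mutually independent at every input and every noise level.*

*If the $S_j$ are bounded and $\bar g_j(x)=\mathbb E\,S_j(x+\varepsilon)$, these are also equivalent to:*

- *(d) $\langle\nabla\bar g_j(x)_c,\nabla\bar g_k(x')_{c'}\rangle=0$ for all $j\ne k$, all inputs $x,x'$, and all coordinates $c,c'$.*

*When these conditions hold and $S_j$ is continuous, $S_j=S_j\circ\Pi_j$ everywhere.*

**Statistical Diversity Is Gradient Diversity.** By (d), independence is the same as orthogonality of gradients *across* inputs. Unless an ensemble has this structure, the independence assumption of Yang et al. (2022, Appendix D) fails at almost every input. In particular, it fails at almost every perturbation of any test point.

**Number of Base Models.** If $S_j$ is not almost everywhere constant, then $\dim V_j\ge1$. Hence at most $d$ such base models can be pairwise independent on a set of positive volume.

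One might weaken independence by assuming a fixed nonzero correlation between the errors. That model cannot be realized.

**Corollary 1 (No Constant Correlation).** *Let $A$ and $B$ have null boundaries, and suppose that $A$, $B$ and their complements have positive volume. If (1) holds on a set of positive volume with $|\kappa|<1$, then $\kappa=0$.*

### 2.3 Approximate Independence for Smooth Base Models

We now quantify the dependence caused by non-orthogonal boundaries. Only one regular point on each boundary is needed.

**Definition 2 (Regular Boundary Point).** A point $a$ is a *$\rho$-regular* boundary point of $A$, with unit normal $\xi$, if $\mathbb B(a+\rho\xi,\rho)\subseteq A$ and $\mathbb B(a-\rho\xi,\rho)\cap A=\emptyset$.

**Theorem 3 (Least Possible Dependence).** *Fix $d\geq 1$ and $\eta\in(0,1]$. For $\rho>0$ and $\ell\ge0$, consider all measurable $A,B\subseteq\mathbb R^d$ that have $\rho$-regular boundary points $a,b$, with normals $\xi,\xi'$, such that $\|a-b\|\le\ell$ and $|\langle\xi,\xi'\rangle|\ge\eta$. Put $Q=1+\sigma^2/\rho^2+\ell^2/\sigma^2$. Then*
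$$e^{-KQ}\ \le\ \inf_{A,B}\ \sup_{x\in\mathbb R^d}|\Gamma_{A,B}(x)|\ \le\ e^{-K'Q},$$
*where $K$ depends only on $d$ and $\eta$, and $K'>0$ is an absolute constant.*

For $\beta$-smooth models, the lower bound can be expressed through the gradient cosine similarity at a single input.

**Corollary 2 (Gradient Similarity Forces Dependence).** *Let $h_1,h_2$ be confidence margins of two $\beta$-smooth base models, with $\beta>0$. Suppose that $\nabla h_1(x_0)$ and $\nabla h_2(x_0)$ have norm at least $\mu>0$, and that their cosine similarity is at least $\eta$ in absolute value. Then the sets $A=\{h_1>h_1(x_0)\}$ and $B=\{h_2>h_2(x_0)\}$ satisfy*
$$\sup_x|\Gamma_{A,B}(x)|\ge\exp\big(-K(1+4\sigma^2\beta^2/\mu^2)\big).$$

**Impact of Model Smoothness.** In a fixed dimension, smooth models with substantial, non-orthogonal gradients stay a definite distance from independence. The upper bound in Theorem 3 shows that smoothness is needed for this. Parallel boundaries that alternate at a scale $\rho\ll\sigma$ can be independent up to an error $e^{-\Theta(\sigma^2/\rho^2)}$ at every input.

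### 2.4 Additional Properties of Independent Base Models

**Orthogonality at the Same Input Is Not Sufficient.** Let $\phi$ be the logistic function. The confidences $\phi(u_1^2-u_2^2)$ and $\phi(u_1u_2)$ have orthogonal gradients at every $u\in\mathbb R^2$. However, the gradients of each one span the plane. By Theorem 2, they are dependent at almost every input.

**The Exceptional Inputs Can Fill a Hyperplane.** By reflection symmetry, the events $\{\|u\|>1\}$ and $\{u_1>0\}$ are independent at every input with $x_1=0$. They do not split into orthogonal subspaces.

**The Noise Distribution Matters.** Under uniform noise on $[-\pi,\pi]$, the classifiers $\operatorname{sign}\sin(2^ju)$, $j\ge0$, are mutually independent at every input in $\mathbb R$.

**Determinism Matters.** If $W\sim\mathcal N(0,\sigma^2I_d)$ is additional internal randomness, then $x+\varepsilon+W$ and $x+\varepsilon-W$ are independent at every $x$ (see Dharamshi et al., 2023). This is an orthogonal splitting of the enlarged input $(x+\varepsilon,W)$.

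## 3 Certified Robustness of Independent Ensembles

Independence concerns random noise, but Theorem 2 turns it into a statement about every perturbation. Call classifiers $H_1,\dots,H_N$ *split* if $H_j=H_j\circ\Pi_j$ for projections onto mutually orthogonal subspaces. By Theorem 2:

- the smoothed classifiers $G_{F_j}$ are split if the predictions $F_j$ are almost everywhere continuous and satisfy (a);
- the classifiers $F_j$ themselves are split if their confidence functions are continuous and satisfy (a).

Write $r_j(x)=\inf\{\|\delta\|:H_j(x+\delta)\ne H_j(x)\}$. The proofs for this section are in Appendix C.

**Corollary 3 (Gain and Cost of Independence).** *Let $H_1,\dots,H_N$ be split.*

- *(Gain) The infimal norm of a perturbation of $x$ that changes every $H_j$ with $j\in I$ is exactly $(\sum_{j\in I}r_j(x)^2)^{1/2}$. In particular, if all the $H_j$ agree and are $r$-robust at $x$, their plurality vote is $r\sqrt{\lceil N/2\rceil}$-robust at $x$.*
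- *(Cost) If $H_j(x)\ne H_j(x')$ for every $j$, then*
$$\sum_{j=1}^N\big(r_j(x)+r_j(x')\big)^2\le\|x-x'\|^2 .$$

Thus voting multiplies the radius by a factor of order $\sqrt N$, with no smoothness assumption. On the other hand, base models that separate $x$ from $x'$ and are $r$-robust at both must have $r\le\|x-x'\|/(2\sqrt N)$. This is a factor $\sqrt N$ below what an unconstrained classifier can reach.

Independence also improves two certificates of Yang et al. (2022). The first is for the WE, which predicts $\arg\max_c\sum_jw_jf_j(x)_c$ with weights $w_j\ge0$. The second is for Ensemble-after-Smoothing (EAS), which follows the most confident smoothed base model.

**Corollary 4 (Improved Certificates).**

- *(WE) Let the $f_j$ be $\beta$-smooth and satisfy (a), and let $h_j$ be a confidence margin of $f_j$. Then $\sum_jw_jh_j(x_0+\delta)$ differs from its linearization at $x_0$ by at most $\beta\|\delta\|^2\max_jw_j$.*
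- *(EAS) Let $C=2$ and $N\ge2$. Let the $F_j$ be almost everywhere continuous, not almost everywhere constant, and satisfy (a). Put $s_j=\sigma\Phi^{-1}(g_{F_j}(\cdot)_{y_0})$, where $\Phi$ is the standard normal distribution function. If $D=\max_js_j(x_0)+\min_js_j(x_0)>0$, then EAS predicts $y_0$ on $\mathbb B(x_0,D/\sqrt2)$.*

Without independence, the corresponding quantities are $\beta\|\delta\|^2\sum_jw_j$ and $D/2$ (Yang et al., 2022, proof of Theorem 1 and Appendix C).

## 4 Conclusion

We characterized the almost everywhere continuous base models that respond independently to shared Gaussian noise on a set of inputs of positive volume: they are exactly those that read orthogonal subspaces. We also found the order of the exponent in the least dependence that non-orthogonal boundaries allow.

Two questions remain. Theorem 1 holds for all measurable sets, but some such sets have no adversarial direction, and we do not know whether Theorem 2 extends to all measurable maps. We also have not determined how $K$ in Theorem 3 depends on $d$ and $\eta$, so that theorem gives no usable numerical bound at the scale of images.

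---

Appendix A introduces the complex extension of a smoothed model. Appendix B proves the results of Section 2, and Appendix C proves those of Section 3. In Appendices A and B we rescale the input so that $\sigma=1$.

## A Background: Smoothed Models at Complex Inputs

Let $\gamma$ be the standard Gaussian density on $\mathbb R^d$. The integral $p_A(x)=\int_A\gamma(u-x)\,du$ extends to an entire function on $\mathbb C^d$, a form of the Bargmann transform (Bargmann, 1961). For $x,y\in\mathbb R^d$,
$$p_A(x+iy)=e^{\|y\|^2/2}\,m_A(x,y),\qquad m_A(x,y):=\int_{A-x}\gamma(u)e^{i\langle y,u\rangle}du,\qquad |m_A|\le1.\tag{2}$$
Hence $U_A:=\log\max(1,|p_A|)$ is continuous, is subharmonic on every complex line, and satisfies
$$0\le U_A(z)\le\tfrac12\|\operatorname{Im}z\|^2.\tag{3}$$

We measure how far $p_A$ falls short of this maximal growth near $x+iy$ by the *deficit*
$$\Lambda_A(x,y):=\inf_{y'\in\mathbb R^d}\Big(\|y-y'\|^2+\log\frac1{|m_A(x,y')|}\Big).$$
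Both terms in the infimum are nonnegative. Since $m_A(x,-y)=\overline{m_A(x,y)}$, the deficit is even in $y$. The definition gives, for all $y,y'$,
$$|m_A(x,y')|\le e^{\|y-y'\|^2-\Lambda_A(x,y)},\qquad \Lambda_A(x,y)\le2\Lambda_A(x,y')+2\|y-y'\|^2.\tag{4}$$

Besides the maximum principle for subharmonic functions, we use the following standard facts. For (F2) and (F3), see Ransford (1995).

- **(F1)** An entire function on $\mathbb C^d$ that vanishes on a subset of $\mathbb R^d$ of positive volume is identically zero.
- **(F2)** If $v\ge0$ is continuous and subharmonic on $\mathbb C$, then $v(1)$ is at most three times the mean of $v$ on the circle $|\zeta|=2$. This follows from the Poisson formula.
- **(F3)** Let $J$ be entire, with $|J|\le1$ on the strip $0\le\operatorname{Re}\lambda\le1$ and $|J|\le\theta$ on a nondegenerate segment of its boundary. Then $|J(1/2)|\le\theta^\omega$, where $\omega>0$ depends only on the segment. This is the two-constants theorem.

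## B Detailed Analysis and Proofs in Section 2

We first show that the deficit is small along adversarial directions (B.1). We then show that small deficits along two non-orthogonal directions make $p_Ap_B$ grow too fast (B.2). The theorems follow in B.3–B.5.

### B.1 Growth along Adversarial Directions

The first lemma is a variant of the microlocal Holmgren theorem. We need an estimate at *all* large frequencies, which we obtain from the positivity of $\mathbf 1_A$.

**Lemma 1.** *Suppose that $a\in A^*$, that $\xi$ is a unit vector, and that $A\cap\mathbb B(a-\rho\xi,\rho)$ is null for some $\rho>0$. Then $\Lambda_A(a,t\xi)=o(t^2)$ as $t\to\infty$.*

*Proof.* Translate so that $a=0$. For $t>0$, define the entire function
$$J_t(\lambda)=\int_A\gamma(u)\exp\Big(-t\Big(\frac{\|u\|^2}{2\rho}+\lambda\langle\xi,u\rangle\Big)\Big)du .$$
Almost every $u\in A$ satisfies $\|u+\rho\xi\|\ge\rho$, that is, $\|u\|^2/(2\rho)+\langle\xi,u\rangle\ge0$. The inner bracket therefore has nonnegative real part when $0\le\operatorname{Re}\lambda\le1$. So $|J_t|\le1$ on this strip.

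For every $r>0$,
$$J_t(1/2)\ge e^{-t(r^2/(2\rho)+r/2)}\int_{A\cap\mathbb B(0,r)}\gamma .$$
The last integral is positive because $0\in A^*$. As $r$ is arbitrary,
$$t^{-1}\log J_t(1/2)\to0.\tag{5}$$

Fix $\delta\in(0,1)$, and suppose that $\Lambda_A(0,t\xi)\ge2\delta^2t^2$. By (4), $|m_A(0,y)|\le e^{-\delta^2t^2}$ whenever $\|y-t\xi\|\le\delta t$. For $W\sim\mathcal N(0,I_d)$ and real $\tau$, the formula for the Gaussian characteristic function gives
$$J_t(-i\tau)=\mathbb E\,m_A\big(0,\ t\tau\xi+\sqrt{t/\rho}\,W\big).$$
We have $\mathbb Ee^{\|W\|^2/4}=2^{d/2}$. So for $|\tau-1|\le\delta/2$, Markov's inequality gives
$$|J_t(-i\tau)|\le e^{-\delta^2t^2}+\Pr\big(\|W\|>\tfrac\delta2\sqrt{t\rho}\big)\le e^{-\delta^2t^2}+2^{d/2}e^{-\delta^2\rho t/16}.$$
By (F3), $J_t(1/2)$ is at most the right-hand side raised to a power $\omega(\delta)>0$. For large $t$ this contradicts (5). Hence $\Lambda_A(0,t\xi)<2\delta^2t^2$ for all large $t$. ∎

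At a regular boundary point, the estimate is uniform over the set $A$.

**Lemma 2.** *For each $\delta\in(0,1)$ there is $K_0=K_0(d,\delta)$ with the following property. If $a$ is a $\rho$-regular boundary point of $A$ with normal $\xi$, and $t_0=K_0(1+1/\rho)$, then*
$$\Lambda_A(a,t\xi)\le2\delta^2t^2+6t_0^2\qquad\text{for all }t\ge0 .$$

*Proof.* After a rigid motion, $a=0$ and $\xi=e_1$. Fix a smooth $\chi\ge0$ with compact support in $\mathbb B(e_1,\delta)$ and with $\chi(e_1)>0$. Then $\psi(u)=\int\chi(y)e^{i\langle y,u\rangle}dy$ is a Schwartz function. Fourier inversion in the last $d-1$ variables, followed by integration in $u_1$, gives
$$c_0:=\int_{\{u_1>0\}}\psi=i(2\pi)^{d-1}\int\frac{\chi(se_1)}{s}\,ds\ne0 .$$
By Fubini's theorem and a change of variables,
$$I_t:=t^d\int\chi(y)\,m_A(0,ty)\,dy=\int_{tA}\gamma(u/t)\psi(u)\,du .$$

The set $tA$ agrees with $\{u_1>0\}$ on $\Omega=\mathbb B(t\rho e_1,t\rho)\cup\mathbb B(-t\rho e_1,t\rho)$. Therefore
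$$|I_t-\gamma(0)c_0|\le\gamma(0)\int_{\mathbb R^d\setminus\Omega}|\psi|+\int|\gamma(u/t)-\gamma(0)|\,|\psi(u)|\,du .$$
As $t\rho\to\infty$, the set $\Omega$ increases to $\{u_1\ne0\}$, so the first term tends to zero. The second tends to zero as $t\to\infty$. Neither depends on $A$. Hence $|I_t|\ge\gamma(0)|c_0|/2$ for all $t\ge t_0$, provided $K_0$ is large enough.

For such $t$, some $y\in\mathbb B(e_1,\delta)$ has $|m_A(0,ty)|\ge c_1t^{-d}$, with $c_1=c_1(d,\delta)>0$. After enlarging $K_0$,
$$\Lambda_A(0,te_1)\le\delta^2t^2+d\log t+\log(1/c_1)\le2\delta^2t^2\qquad(t\ge t_0).$$
For $0\le t\le t_0$, (4) gives $\Lambda_A(0,te_1)\le4\delta^2t_0^2+2t_0^2\le6t_0^2$. ∎

### B.2 Growth of a Product of Smoothed Models

We need a finite-range form of the Phragmén–Lindelöf principle at its critical order.

**Lemma 3.** *For each $c>0$ there is $T\ge1$ with the following property. Let $v$ be continuous and subharmonic on $\mathbb C$. Suppose that $v(\zeta)\le\frac12(\operatorname{Im}\zeta)^2$ everywhere, and that $v(it)\le27$ for real $|t|\le T$. Then $v(is)\le c$ for real $|s|\le2$.*

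*Proof.* Choose $L>2$ with $232/(\pi L)\le c$, and put $\nu=L^{-2}$. Write $\zeta=x+it$. The sector $\Sigma=\{x\ge0,\ t\ge\nu x\}$ has opening $\vartheta<\pi/2$. Let $\theta_0$ be the angle of its bisector, choose $p\in(2,\pi/\vartheta)$, and put
$$P(\zeta)=\frac{|\zeta|^p\cos\big(p(\arg\zeta-\theta_0)\big)}{\cos(p\vartheta/2)} .$$
This function is harmonic inside $\Sigma$ and satisfies $P(\zeta)\ge|\zeta|^p$ on $\Sigma$. Since $p>2$, we can choose $T\ge L$ so that $T^{2-p}P\le1$ on $\Sigma\cap\{|\zeta|\le L\}$.

We claim that
$$v(\zeta)\le27+\tfrac12\nu xt+T^{2-p}P(\zeta)\qquad\text{on }\Sigma\cap\{|\zeta|\le T\}.$$
The right-hand side is harmonic and its three terms are nonnegative. The first term bounds $v$ on the imaginary axis. The second equals $t^2/2$ on the ray $t=\nu x$, so it bounds $v$ there. The third is at least $T^2$ on the arc $|\zeta|=T$, so it bounds $v$ there. The maximum principle proves the claim.

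It follows that $v\le29$ on $\Sigma\cap\{|\zeta|\le L\}$. In the rest of this quarter disc we have $0\le t\le\nu x$, so $v\le t^2/2\le1$. The hypotheses are invariant under reflection in either axis. Hence $v\le29$ on the whole disc $|\zeta|\le L$.

Also $v\le0$ on the real axis. On the upper half disc, compare $v$ with the harmonic function $\frac{58}{\pi}\arg\frac{L+\zeta}{L-\zeta}$, which equals $29$ on the arc and $0$ on the diameter. Doing the same on the lower half disc, we obtain for $|s|\le2$
$$v(is)\le\frac{116}\pi\arctan\frac{|s|}L\le\frac{232}{\pi L}\le c .\qquad∎$$

The next proposition is the main step of the paper.

**Proposition 1.** *For each $\eta\in(0,1]$ there is $T=T(\eta)\ge1$ with the following property. Let $\xi,\xi'$ be unit vectors with $|\langle\xi,\xi'\rangle|\ge\eta$, let $a,b\in\mathbb R^d$, and let $R\ge\max(1,\|a-b\|)$. Then no measurable sets $A,B$ satisfy all three of the following.*

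1. *$\Lambda_A(a,t\xi)<R^2$ for all $0\le t\le TR$.*
2. *$\Lambda_B(b,R\xi')<\eta^2R^2/16$.*
3. *$|p_A(z)p_B(z)|\le\exp(\frac12\|\operatorname{Im}z\|^2+R^2)$ whenever $\|\operatorname{Im}z\|\le(T+7)R$.*

*Proof.* Take $T$ from Lemma 3 with $c=\eta^2/8$, and suppose that all three conditions hold. We have $e^{U_A+U_B}=\max(1,|p_A|,|p_B|,|p_Ap_B|)$. So (3) and condition 3 give
$$U_A(z)+U_B(z)\le\tfrac12\|\operatorname{Im}z\|^2+R^2\qquad\text{whenever }\|\operatorname{Im}z\|\le(T+7)R.\tag{6}$$

*Step 1: a complex line on which $p_B$ is large.* By condition 2, there is $y^*$ with
$$\|y^*-R\xi'\|\le\eta R/4,\qquad \log(1/|m_B(b,y^*)|)\le\eta^2R^2/16 .$$
Write $y^*=R(s\xi+q)$ with $q\perp\xi$. Then $3\eta/4\le|s|\le5/4$ and $\|q\|\le5/4$. Define the subharmonic function
$$v(\zeta)=R^{-2}\,U_B\big(b+R(\zeta\xi+iq)\big)-\tfrac12\|q\|^2 .$$
Since $q\perp\xi$, (3) gives $v(\zeta)\le\frac12(\operatorname{Im}\zeta)^2$. By (2),
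$$v(is)\ge\frac{s^2}2-\frac{\eta^2}{16}\ge\frac{7\eta^2}{32}>\frac{\eta^2}8.\tag{7}$$

*Step 2: on this line, $p_A$ keeps $p_B$ small.* Fix a real $t$ with $|t|\le T$. By condition 1 and the evenness of the deficit, there is $y'$ with $\|y'-tR\xi\|\le R$ and $\log(1/|m_A(a,y')|)\le R^2$. Put
$$z_0=a+iy',\qquad w=b-a+i(tR\xi+Rq-y').$$
Then $z_0+w=b+R(it\xi+iq)$ and $\|w\|^2\le R^2+(9R/4)^2\le7R^2$. By (2), $U_A(z_0)\ge\frac12\|y'\|^2-R^2$.

For $|\zeta|=2$, the imaginary part of $z_0+\zeta w$ has norm at most $(T+1)R+2\|w\|\le(T+7)R$. So we may average (6) over this circle. The mean of $\frac12\|\operatorname{Im}(z_0+\zeta w)\|^2$ is $\frac12\|y'\|^2+\|w\|^2$. By subharmonicity, the mean of $U_A(z_0+\zeta w)$ is at least $U_A(z_0)$. Hence the mean of $U_B(z_0+\zeta w)$ is at most
$$\|w\|^2+2R^2\le9R^2 .$$
By (F2), $U_B(z_0+w)\le27R^2$, and so $v(it)\le27$.

Thus $v$ satisfies the hypotheses of Lemma 3, which gives $v(is)\le\eta^2/8$. This contradicts (7). ∎

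### B.3 Proof of Theorem 1

By (F1), the square of identity (1) holds on all of $\mathbb C^d$. Fix $z$, and put $M=e^{\|\operatorname{Im}z\|^2/2}$ and $P=|p_A(z)p_B(z)|$. By (2), we have $|p_{A\cap B}(z)|\le M$ and $|(1-p_A(z))(1-p_B(z))|\le P+3M$. Hence
$$P-M\le|\Gamma_{A,B}(z)|\le|\kappa|\sqrt{P(P+3M)}\le|\kappa|(P+3M),$$
and so $P\le4M/(1-|\kappa|)$. Condition 3 of Proposition 1 therefore holds for all large $R$.

Let $\xi,\xi'$ be adversarial directions of $A,B$, and let $a,b$ be the corresponding nearest points in Definition 1. Suppose that $\eta=|\langle\xi,\xi'\rangle|>0$, and put $T=T(\eta)$.

If $\xi$ arises from the input $x$ and $\rho=\|a-x\|$, then $\mathbb B(a-\rho\xi,\rho)=\mathbb B(x,\rho)$ is disjoint from $A^*$. It therefore meets $A$ in a null set. So Lemma 1 applies to $(A,a,\xi)$, and likewise to $(B,b,\xi')$. Moreover, $\Lambda_A(a,y)\le\|y\|^2+\log(1/p_A(a))$ is bounded on bounded sets. Consequently,
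$$\sup_{0\le t\le TR}\Lambda_A(a,t\xi)=o(R^2),\qquad\Lambda_B(b,R\xi')=o(R^2).$$
Conditions 1 and 2 thus also hold for large $R$, contradicting Proposition 1. ∎

### B.4 Proofs of Theorem 2 and Corollary 1

The first half of the next proof is Bony's invariance theorem for constant vector fields.

**Lemma 4.** *Let $S:\mathbb R^d\to\mathbb R^n$ be continuous at almost every point. Let $V$ be the span of the adversarial directions of all sets $S^{-1}(O)$ with $O$ open, and let $\Pi$ be the orthogonal projection onto $V$. Then $S=\tilde S\circ\Pi$ almost everywhere, for some measurable $\tilde S$.*

*Proof.* Fix an open $O$ such that $Z=(S^{-1}(O))^*$ is nonempty, and put $h(x)=\operatorname{dist}(x,Z)^2$. Let $e\in V^\perp$. If $a\in Z$ is nearest to $x$, then $x-a\in V$, so
$$h(x+e)\le\|x+e-a\|^2=h(x)+\|e\|^2 .$$
Applying this $k$ times with $e/k$ in place of $e$ gives $h(x+e)\le h(x)+\|e\|^2/k$. Letting $k\to\infty$ shows that $Z+V^\perp\subseteq Z$.

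Now let $x,x'$ be continuity points of $S$ with $x'-x\in V^\perp$, and suppose that $S(x)\ne S(x')$. Choose an open ball $O$ around $S(x)$ whose closure omits $S(x')$. Then $S^{-1}(O)$ contains a neighborhood of $x$ and misses a neighborhood of $x'$. So $x\in Z$ and $x'\notin Z$, a contradiction. Hence $S(x)=S(x')$.

By Fubini's theorem, there is $e_0\in V^\perp$ such that $u+e_0$ is a continuity point of $S$ for almost every $u\in V$. The map $\tilde S(u)=S(u+e_0)$ has the required property. ∎

*Proof of Theorem 2.* **(a)⇒(b).** Let $V_j$ be the subspace that Lemma 4 assigns to $S_j$. For $j\ne k$ and open sets $O,O'$, the pair $S_j^{-1}(O)$, $S_k^{-1}(O')$ satisfies (1) with $\kappa=0$. Theorem 1 gives $V_j\perp V_k$, and Lemma 4 gives the factorization.

**(b)⇒(c)⇒(a).** The vectors $\Pi_j(x+\varepsilon)$ are mutually independent, and null sets have Gaussian probability zero. The second implication is immediate.

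**(b)⇒(d).** The function $\bar g_j$ is invariant under translations in $V_j^\perp$, so the gradients of its coordinates lie in $V_j$.

**(d)⇒(b).** Let $V_j$ be the span of all the gradients $\nabla\bar g_j(x)_c$. These subspaces are mutually orthogonal, and $\bar g_j(\cdot+e)=\bar g_j$ for $e\in V_j^\perp$. Gaussian smoothing is injective on bounded functions, because, as in (2), the extension of $\bar g_j$ to $i\mathbb R^d$ determines the Fourier transform of $S_j\gamma$. Hence $S_j(\cdot+e)=S_j$ almost everywhere, for each $e\in V_j^\perp$. By Fubini's theorem, (b) holds with $\tilde S_j(u)=\mathbb E\,S_j(u+W)$, where $W$ is a standard Gaussian vector in $V_j^\perp$.

Finally, under (b) we have $S_j(\cdot+e)=S_j$ almost everywhere for each $e\in V_j^\perp$. If $S_j$ is continuous, this identity holds everywhere, so $S_j=S_j\circ\Pi_j$. ∎

*Proof of Corollary 1.* The indicators of $A$ and $B$ are almost everywhere continuous. Their only preimages that can have adversarial directions are $A,A^c$ and $B,B^c$. Replacing one set by its complement changes $\kappa$ to $-\kappa$ in (1), so Theorem 1 applies to all four pairs. By Lemma 4, the indicators factor through orthogonal subspaces. Hence $\Gamma_{A,B}\equiv0$. The square root in (1) is positive, so $\kappa=0$. ∎

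### B.5 Proofs of Theorem 3 and Corollary 2

*Proof of Theorem 3.* **Lower bound.** Take $T=T(\eta)$ from Proposition 1. Put $\delta=\eta/(8T)$, and take $t_0$ from Lemma 2. Let $R^2=K_1Q$, where $K_1=K_1(d,\eta)$ is large enough that $R\ge\max(1,\ell)$ and $6t_0^2<\eta^2R^2/32$.

For $0\le t\le TR$, Lemma 2 bounds both $\Lambda_A(a,t\xi)$ and $\Lambda_B(b,t\xi')$ by
$$2\delta^2T^2R^2+6t_0^2<\eta^2R^2/16 .$$
So conditions 1 and 2 of Proposition 1 hold. Condition 3 must therefore fail at some $z=x+iy$ with $\|y\|\le(T+7)R$. At this point, by (2),
$$|\Gamma_{A,B}(z)|\ge(e^{R^2}-1)e^{\|y\|^2/2}\ge1 .$$

Let $\alpha=\sup_{\mathbb R^d}|\Gamma_{A,B}|$ and $E(\zeta)=\Gamma_{A,B}(x+\zeta y)$. Then $|E|\le\alpha$ on the real axis. By (2), $|E|\le2e^{4\|y\|^2}$ on the strip $0\le\operatorname{Im}\zeta\le2$. Hadamard's three-lines theorem gives $1\le|E(i)|^2\le2\alpha e^{4\|y\|^2}$. Hence
$$\alpha\ge\tfrac12\exp\big(-4(T+7)^2K_1Q\big)\ge e^{-KQ}$$
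for a suitable $K=K(d,\eta)$.

**Upper bound.** We give two admissible pairs, both with normals $\xi=\xi'=e_1$.

First take $A=\{u_1>0\}$ and $B=\{u_1>\ell\}$. Then
$$\Gamma_{A,B}(x)=\Phi(x_1-\ell)\Phi(-x_1)\le\Phi(-\ell/2)\le e^{-\ell^2/8}.$$

Next, for $\rho\le1$, put $\omega=\pi/(4\rho)$ and take $A=\{\sin\omega u_1>0\}$ and $B=\{\sin2\omega u_1>0\}$. The origin is a $\rho$-regular boundary point of both sets. Relative to the uniform law, the angle $\omega(x_1+\varepsilon_1)$ modulo $2\pi$ has density
$$\theta\mapsto1+2\sum_{k\ge1}e^{-k^2\omega^2/2}\cos k(\theta-\omega x_1)=1+O(e^{-\omega^2/2}).$$
Under the uniform law the two events are independent. Hence $|\Gamma_{A,B}(x)|=O(e^{-\pi^2/(32\rho^2)})$ uniformly in $x$, with an absolute implied constant.

Every covariance of two indicators is also at most $1/4$ in absolute value. The smallest of the applicable bounds is at most $e^{-K'Q}$ for an absolute $K'>0$. ∎

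*Proof of Corollary 2.* A confidence margin has a $2\beta$-Lipschitz gradient, so
$$|h_j(x_0+u)-h_j(x_0)-\langle\nabla h_j(x_0),u\rangle|\le\beta\|u\|^2.\tag{8}$$
Let $\xi_j$ be the direction of $\nabla h_j(x_0)$, and put $\rho=\mu/(2\beta)$. For $u\in\mathbb B(\pm\rho\xi_j,\rho)$ we have $\pm\langle\xi_j,u\rangle>\|u\|^2/(2\rho)$. By (8), $\pm(h_j(x_0+u)-h_j(x_0))>0$ there. Thus $x_0$ is a $\rho$-regular boundary point of both sets, and Theorem 3 applies with $\ell=0$. ∎

## C Proofs in Section 3

We use repeatedly that $\sum_j\|\Pi_j\delta\|^2\le\|\delta\|^2$.

*Proof of Corollary 3.* (Gain) We have $H_j(x+\delta)=H_j(x+\Pi_j\delta)$. So changing $H_j$ requires $\|\Pi_j\delta\|\ge r_j(x)$, which gives the lower bound. Conversely, if $\delta_j$ changes $H_j$ for each $j\in I$, then $\sum_{j\in I}\Pi_j\delta_j$ changes all of them, and its squared norm is at most $\sum_{j\in I}\|\delta_j\|^2$. Finally, a perturbation of norm below $r\sqrt{\lceil N/2\rceil}$ changes fewer than $\lceil N/2\rceil$ votes, so a strict majority is unchanged.

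(Cost) The classifier $H_j$ gives different labels to $\Pi_jx$ and $\Pi_jx'$, and its radii at these points are $r_j(x)$ and $r_j(x')$. Hence $r_j(x)+r_j(x')\le\|\Pi_j(x-x')\|$. Square and sum over $j$. ∎

*Proof of Corollary 4.* (WE) By Theorem 2, $h_j(x_0+\delta)=h_j(x_0+\Pi_j\delta)$ and $\nabla h_j(x_0)\in V_j$. By (8), the linearization error is at most $\sum_jw_j\beta\|\Pi_j\delta\|^2\le\beta\|\delta\|^2\max_jw_j$.

(EAS) Each $s_j$ is finite and $1$-Lipschitz (Salman et al., 2019, Lemma 2), and $s_j=s_j\circ\Pi_j$ by Theorem 2. EAS follows the model with the largest $|s_j|$, so it predicts $y_0$ wherever $\max_js_j+\min_js_j>0$.

Let $k$ maximize $s_k(x_0)$, and let $\|\delta\|<D/\sqrt2$. For every $j\ne k$,
$$s_j(x_0+\delta)+s_k(x_0+\delta)\ge D-\|\Pi_j\delta\|-\|\Pi_k\delta\|\ge D-\sqrt2\|\delta\|>0 .$$
Since $N\ge2$, one of these pairs $\{j,k\}$ contains an index attaining the minimum at $x_0+\delta$. The other member of that pair is at most the maximum. Hence $\max_js_j+\min_js_j>0$ at $x_0+\delta$. ∎
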